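\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the average age of the\\ M/G/1/1 queue with preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Status updates arrive at a bufferless server as a Poisson process of rate
$\lambda$, with i.i.d.\ finite service times $S$ independent of the arrivals.
Najm, Yates and Soljanin showed that if every new update preempts the one in
service, the average age of information is $1/(\lambda\E(e^{-\lambda S}))$.
We prove this with almost no calculation. The age exceeds $x$ when a window of
length $x$ contains no complete update, and an interdeparture time exceeds $x$
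under the same condition. The average age is therefore the mean interdeparture
time, which is the reciprocal of the throughput. The argument gives almost sure
convergence from the strong law of large numbers and needs no density or moment
of $S$. We also recover the average age with blocking, for $S$ with positive
mean and finite variance, and the formulas for two HARQ protocols.
\end{abstract}

\section{Introduction}

Work on status updating \cite{KYG1,KYG2} measures the freshness of a monitor's
information by its age $\Delta(t)=t-u(t)$, where $u(t)$ is the generation time
of the newest update delivered by time $t$. The usual figure of merit is the
average age
\begin{equation}
\label{eq:def}
\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\dd t .
\end{equation}

In the M/G/1/1 queue, updates form a Poisson process of rate $\lambda$, service
times are i.i.d.\ and independent of the arrivals, and there is no waiting room.
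An update that finds the server busy is either thrown away (blocking) or replaces
the one in service (preemption). Najm, Yates and Soljanin \cite{NYS} found
$\Delta$ for both policies and applied their formulas to hybrid ARQ (HARQ) over an
erasure channel. The blocking formula follows quickly from the area under the age
curve. The harder result \cite[Thm.~5]{NYS} is that with preemption
\begin{equation}
\label{eq:main}
\Delta=\frac{1}{\lambda P_\lambda},\qquad P_\lambda=\E\big(e^{-\lambda S}\big).
\end{equation}
Their proof finds the density of the system time and the moment generating
function of the interdeparture time $Y$, and differentiates the latter twice. The
terms containing $\partial P_\lambda/\partial\lambda$ cancel at the last step.

Several other derivations are known. The transform of the age is obtained by
sample-path analysis in \cite{IMTT} and by Palm calculus in \cite{KKZ,JM}, while
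\cite{SU} works with the moments of a random sum. The shortest proof we know is
that of Talak, Karaman and Modiano \cite[Lemma~4]{TKM}; see also \cite{TM}. It
sets up a recursion for the age at generation instants, solves for the stationary
mean, and passes to the time average by ergodicity and the PASTA theorem (Poisson
arrivals see time averages).

Our proof rests on one observation. With preemption, each of the events
``$\Delta(t)>x$'' and ``the first delivery takes longer than $x$'' says that no
update is both generated and delivered within a certain window of length $x$. All
windows of that length are statistically alike. So the steady-state age has the
law of $Y$, and \eqref{eq:main} just says that deliveries occur at rate
$\lambda P_\lambda$. There is no transform, second moment or recursion, and no
appeal to PASTA or to an ergodic theorem beyond the strong law.

The equality in law is not new. It follows from the decomposition in
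\cite[Thm.~2]{KKZ}, and the two transforms computed in
\cite[eqs.~(15), (23)]{JM} coincide. Reading $\{\Delta(t)>x\}$ as the absence of a
recent enough update is also a familiar device, for instance for infinite-server
queues \cite{Inoue}, and it echoes the duality of backward and forward recurrence
times in renewal theory. Our contribution is to use it to see the equality in law
directly and to deduce \eqref{eq:main} from it. We have not found this route in
the literature.

Section~\ref{sec:prelim} fixes the model and shows that time averages converge.
Sections~\ref{sec:block} and \ref{sec:blockharq} treat blocking. They are included
for completeness and only condense the calculations of \cite{NYS}.
Section~\ref{sec:preempt} proves \eqref{eq:main} and depends on
Section~\ref{sec:prelim} alone. Section~\ref{sec:preemptharq} applies the result
to HARQ, and Section~\ref{sec:compare} examines the comparisons that \cite{NYS}
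makes numerically.

\section{Preliminaries}
\label{sec:prelim}

Updates are generated at the points $0<t_1<t_2<\cdots$ of a Poisson process of
rate $\lambda>0$, and $X_n=t_{n+1}-t_n$. Their service times $S_n$ are i.i.d.\ in
$[0,\infty)$ and independent of the arrivals. With blocking, update $n$ is
delivered if it finds the server idle. With preemption, it is delivered if
$S_n<X_n$, which has probability $P_\lambda=\E(e^{-\lambda S})>0$. In both cases
the delivery takes place at time $t_n+S_n$. The system starts empty, and $u(t)=0$
until the first delivery. Any other finite initial age gives the same limit
\eqref{eq:def}.

Let $d_1<d_2<\cdots$ be the delivery times, of which there are almost surely
infinitely many, and let $d_0=0$. Write $Y_i=d_i-d_{i-1}$ for the interdeparture
times and $T_i=\Delta(d_i)$ for the system times. A delivery leaves the system
empty and the Poisson arrivals start afresh, so the pairs $(Y_i,T_i)$ are i.i.d.
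We drop the index for a generic variable. Thus $Y$ is also distributed as the time
$d_1$ of the first delivery.

We use the strong law for nonnegative i.i.d.\ variables, which holds whether or
not the mean is finite. The next lemma is the usual renewal-reward step (compare
\cite{KYG2,IMTT}), and applies to both policies.

\begin{lemma}
\label{lem:avg}
Suppose $\E(Y)<\infty$. Define the law of the steady-state age $A$ by
\begin{equation}
\label{eq:A}
\E f(A)=\frac{1}{\E(Y)}\,\E\int_0^{Y_2}f(T_1+s)\dd s
\end{equation}
for measurable $f\ge0$. For every nondecreasing $f:[0,\infty)\to[0,\infty)$,
almost surely
\begin{equation}
\label{eq:avg}
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau f(\Delta(t))\dd t=\E f(A).
\end{equation}
In particular, $\Delta=\E(A)$.
\end{lemma}

\begin{proof}
The integral of $f(\Delta(t))$ over $[0,d_1]$ is finite, and over
$[d_i,d_{i+1}]$ it is $Q_i=\int_0^{Y_{i+1}}f(T_i+s)\dd s$. The $Q_i$, $i\ge1$,
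have a common law. Those of odd index are independent, and so are those of even
index. Hence $(Q_1+\dots+Q_n)/n\to\E(Q_1)$, and also $d_n/n\to\E(Y)$. For
$d_n\le\tau<d_{n+1}$, the integral over $[d_1,\tau]$ lies between
$Q_1+\dots+Q_{n-1}$ and $Q_1+\dots+Q_n$. So the limit is $\E(Q_1)/\E(Y)$.
\end{proof}

\section{M/G/1/1 with blocking}
\label{sec:block}

In this section $\E(S)>0$ and $\E(S^2)<\infty$. We put
$C_S=\mathrm{Var}(S)/\E(S)^2$ and $\beta=\lambda\E(S)/(1+\lambda\E(S))$.

\subsection{The average age}

\begin{thm}[{\cite[Thm.~1]{NYS}}]
\label{thm:block}
With blocking, $\E(Y)=1/\lambda+\E(S)$ and almost surely
\begin{equation}
\label{eq:block}
\Delta=\E(Y)+\frac{\E(S^2)}{2\E(Y)}
=\E(S)\left(\frac1\beta+\frac\beta2(C_S+1)\right).
\end{equation}
\end{thm}

\begin{proof}
Here $T=S$ and $Y=X+S$, with $X$ an independent exponential idle time. So
$\E(Y^2)=2\E(Y)/\lambda+\E(S^2)$. As $T_1$ and $Y_2$ are independent,
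Lemma~\ref{lem:avg} gives $\Delta=\E(S)+\E(Y^2)/(2\E(Y))$, which is the first
expression. For the second, use $\E(Y)=\E(S)/\beta$.
\end{proof}

\subsection{The best arrival rate}

\begin{cor}[{\cite[Thm.~2]{NYS}}]
\label{cor:rate}
If $C_S>1$, the least value of \eqref{eq:block} is $\E(S)\sqrt{2(C_S+1)}$,
attained at $\beta=\sqrt{2/(C_S+1)}$. If $C_S\le1$, then $\Delta$ decreases to
$\E(S)(C_S+3)/2$ as $\lambda\to\infty$.
\end{cor}

\begin{proof}
As $\lambda$ grows, $\beta$ increases through $(0,1)$. The last expression in
\eqref{eq:block} decreases for $\beta<\sqrt{2/(C_S+1)}$ and increases afterwards.
\end{proof}

\section{Blocking with HARQ}
\label{sec:blockharq}

Symbols take unit time and are erased independently with probability
$\delta\in[0,1)$. An update carries $K$ information symbols. With infinite
incremental redundancy (IIR), service ends when $K$ symbols have got through. With
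fixed redundancy (FR), $K=k_pk_s$ and symbols are sent in packets of length
$n_s\ge k_s$. A packet is lost if fewer than $k_s$ of its symbols get through,
which has probability
\[
\epsilon_p=\sum_{i=0}^{k_s-1}\binom{n_s}{i}(1-\delta)^i\delta^{n_s-i},
\]
and service ends when $k_p$ packets have got through.

In both protocols $S$ is $\ell$ times the number of trials needed for $k$
successes, where each trial fails with probability $\epsilon$ and
\[
(\ell,k,\epsilon)=
\begin{cases}
(1,K,\delta)&\text{for IIR},\\
(n_s,k_p,\epsilon_p)&\text{for FR}.
\end{cases}
\]

\begin{cor}
\label{cor:blockharq}
With blocking and either protocol, the average age is
\[
\Delta_{\mathrm B}=\frac1\lambda+\frac{\ell k}{1-\epsilon}
+\frac{\lambda\ell^2k(k+\epsilon)}{2(1-\epsilon)(\lambda\ell k+1-\epsilon)} .
\]
It decreases to $\ell(3k+\epsilon)/(2(1-\epsilon))$ as $\lambda\to\infty$.
\end{cor}

\begin{proof}
Put $\E(S)=\ell k/(1-\epsilon)$ and $C_S=\epsilon/k<1$ in
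Theorem~\ref{thm:block} and Corollary~\ref{cor:rate}.
\end{proof}

This recovers \cite[Thms.~3 and 4]{NYS}, except that the FR limit printed there
omits the factor $n_s$ on $\epsilon_p$ in the numerator.

\section{M/G/1/1 with preemption}
\label{sec:preempt}

In this section $S$ has an arbitrary distribution on $[0,\infty)$. We first record
that the mean interdeparture time is the reciprocal of the throughput.

\begin{lemma}
\label{lem:rate}
With preemption, $\E(Y)=1/(\lambda P_\lambda)$.
\end{lemma}

\begin{proof}
Let $N_n$ count the indices $j\le n$ with $S_j<X_j$. Then
$d_{N_n}\le t_{n+1}\le d_{N_n+1}$. Divide by $N_n$ and use the strong laws
$N_n/n\to P_\lambda$, $t_n/n\to1/\lambda$ and $d_n/n\to\E(Y)$.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}
\label{lem:window}
With preemption, $\Prob(\Delta(t)>x)=\Prob(Y>x)$ whenever $0\le x<t$.
\end{lemma}

\begin{proof}
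Call a time window \emph{silent} if no update is both generated and delivered
within it. By the definitions of $\Delta(t)$ and $Y_1$,
\begin{align*}
\Delta(t)>x&\iff[t-x,t]\text{ is silent},\\
Y_1>x&\iff[0,x]\text{ is silent}.
\end{align*}
An update enters service at once and can be displaced only by a later one. So
silence is decided by the arrivals inside the window and their service times, by a
rule that does not depend on where the window lies. The arrivals are homogeneous
Poisson and the service times are i.i.d., so two windows of equal length are
silent with equal probability.
\end{proof}

\begin{thm}
\label{thm:main}
With preemption, for every $\lambda>0$ and every service distribution on
$[0,\infty)$, the steady-state age $A$ has the law of $Y$, and almost surely
\[
\Delta=\frac{1}{\lambda P_\lambda}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rate}, Lemma~\ref{lem:avg} applies. Let $f$ be the indicator of
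$(x,\infty)$ and take expectations in \eqref{eq:avg}. Bounded convergence and
Lemma~\ref{lem:window} give
\[
\Prob(A>x)=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Prob(\Delta(t)>x)\dd t
=\Prob(Y>x).
\]
Hence $\Delta=\E(A)=\E(Y)=1/(\lambda P_\lambda)$.
\end{proof}

Since $\Delta(t)\le t$, Lemma~\ref{lem:window} also gives the exact law at each
finite time: $\Delta(t)$ is distributed as $\min(Y,t)$. The argument does not
apply with blocking, because a service begun before the window can shut out
updates generated inside it.

\section{Preemption with HARQ}
\label{sec:preemptharq}

We keep the notation of Section~\ref{sec:blockharq}.

\begin{cor}
\label{cor:preemptharq}
With preemption and either protocol, the average age is
\[
\Delta_{\mathrm P}=\frac1\lambda
\left(\frac{e^{\lambda\ell}-\epsilon}{1-\epsilon}\right)^{k}.
\]
It attains its minimum at a rate $\lambda^*\le1/(\ell k)$.
\end{cor}

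\begin{proof}
$S$ is a sum of $k$ independent geometric variables, each multiplied by $\ell$.
So $P_\lambda=\big((1-\epsilon)/(e^{\lambda\ell}-\epsilon)\big)^k$, and
Theorem~\ref{thm:main} gives the formula. It tends to infinity as $\lambda\to0$,
and its logarithmic derivative is at least $\ell k-1/\lambda$.
\end{proof}

These are the age formulas of \cite[Thms.~6 and 7]{NYS}. We do not revisit the
further estimates of $\lambda^*$ and of the minimum age given there.

\section{Comparison of the schemes}
\label{sec:compare}

The plots in \cite{NYS} favor IIR over FR and blocking over preemption. The first
preference holds in general, while the second needs qualification.

\begin{cor}
\label{cor:compare}
In the HARQ model of Section~\ref{sec:blockharq}:
\begin{enumerate}
\item[(a)] For the same $\lambda$, $\delta$, $K$ and queueing policy, the average
age of IIR is at most that of FR.
\item[(b)] If $k\ge2$, then
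$\inf_\lambda\Delta_{\mathrm B}<\inf_\lambda\Delta_{\mathrm P}$.
\item[(c)] If $\epsilon>0$, then $\Delta_{\mathrm P}<\Delta_{\mathrm B}$ for all
sufficiently small $\lambda$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Run both protocols on one erasure sequence, with service times $S$ for IIR and
$S'$ for FR. When FR ends, at least $K$ symbols have got through, so $S\le S'$.
With preemption, the claim now follows from Theorem~\ref{thm:main}. With blocking,
put $y=1/\lambda+\E(S)$ and $y'=1/\lambda+\E(S')$. By \eqref{eq:block}, the FR age
minus the IIR age is at least
\[
(y'-y)\left(1-\frac{\E(S^2)}{2yy'}\right).
\]
This is nonnegative because $y\le y'$ and $\E(S^2)\le2\E(S)^2\le2yy'$.

(b) Let $m=\E(S)$. From $e^{\lambda\ell}\ge1+\lambda\ell$ and $k\ge2$,
\[
\Delta_{\mathrm P}\ge\frac1\lambda\Big(1+\frac{\lambda m}{k}\Big)^{k}
\ge\frac1\lambda\Big(1+\frac{\lambda m}{2}\Big)^{2}\ge2m,
\]
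whereas $\inf_\lambda\Delta_{\mathrm B}=m(3+\epsilon/k)/2<2m$.

(c) As $\lambda\to0$, \eqref{eq:block} and \eqref{eq:main} give
\begin{align*}
\Delta_{\mathrm B}&=1/\lambda+m+\lambda\E(S^2)/2+O(\lambda^2),\\
\Delta_{\mathrm P}&=1/\lambda+m+\lambda\big(m^2-\E(S^2)/2\big)+O(\lambda^2).
\end{align*}
The difference is $\lambda\mathrm{Var}(S)+O(\lambda^2)$, and $\mathrm{Var}(S)>0$
when $\epsilon>0$.
\end{proof}

\section{Conclusion}

In the M/G/1/1 queue with preemption, the tails of the age and of the
interdeparture time are both the probability that a window is silent. This fact
and the strong law of large numbers prove the average age formula of \cite{NYS}
for every service distribution on $[0,\infty)$. They also explain the cancellation
in the original proof: the quantity being computed is the mean time between
deliveries.

\end{document}
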